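\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Performative Stability of Kernel Classifiers at Any Finite Sensitivity When Each Individual Has Few Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
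A model is performatively stable if retraining it on the data it induces returns the same model. General guarantees for finding one require the retraining map to be nearly nonexpansive. Beyond that regime, the worst-case number of deployments is exponential in the dimension, which leaves little hope for kernel methods. In this paper, we show that this barrier disappears when each individual chooses among at most $k$ options. Options and costs may be unknown and different for every individual, and a choice may change both features and label. For any kernel bounded by one, any convex $1$-Lipschitz margin loss and any SVM parameter $C$, we find a single model that retraining moves by at most $\delta$, using $\widetilde O(k^2(C/\delta)^4)$ deployments of $\widetilde O((C/\delta)^2)$ samples each. These bounds do not depend on the dimension. They require a known finite bound on the sensitivity of the retraining map, which enters only through its logarithm. We also prove that the deployment bound is optimal in $k$ and $\delta$ up to logarithmic factors. For the linear SVM in dimension $p$ with $C=1$ and polynomially many samples per deployment, the complexity is $\widetilde\Theta(k\min\{p,k/\delta^2\}/\delta^2)$, provided that $k$, $p$ and $1/\delta$ exceed a fixed power of $\log(k/\delta)$. The results concern deployments and samples; the offline computation is not polynomial-time.
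\end{abstract}

\begin{keyword}
Performative Prediction \sep Performative Stability \sep Kernel Methods \sep Strategic Classification \sep Deployment Complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

In performative prediction~\cite{perdomo20}, deploying a model $\theta$ changes the data distribution to $\cD(\theta)$. Consider a lender that scores firms for default risk. Each firm weighs a few restructuring plans against the scores they would earn, and the plan it adopts changes its accounts and perhaps its solvency. The lender then refits its model to the new data and obtains $G(\theta)$. A \textit{performatively stable} model is a fixed point of this retraining map $G$. The lender can learn about $G$ only by deploying models, so the number of deployments is a basic measure of the cost of stability~\cite{fp26b}.

Most guarantees for stability assume weak feedback. If the Lipschitz constant $\rho$ of $G$ is below one, repeated risk minimization (RRM) converges. Results of this type cover smooth strongly convex losses~\cite{perdomo20}, stochastic algorithms~\cite{mendler20} and neural networks~\cite{mofakhami23}. Accuracy $\delta$ remains attainable up to $\rho=1+O(\delta)$~\cite{diakonikolas25}. Past a threshold of this order, Anagnostides et al.~\cite{anagnostides26} show that the problem is PPAD-hard and requires $2^{\Omega(p)}$ retraining queries in dimension $p$. Farina and Perdomo~\cite{fp26a,fp26b} avoid all assumptions on $\cD$ by returning a random mixture of models, as~\cite{perdomo25} did for performative outcomes. Their conversion of a mixture into a single model again requires weak feedback.

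Zhong, Liu and Liu~\cite{zhong25} ask for a stable \textit{nonlinear} classifier without assumptions that the learner cannot control. They study the kernel SVM, bound the Lipschitz constant of $G$ by $\varepsilon C$ in terms of a sensitivity $\varepsilon$, and lower the parameter $C$ until RRM contracts. Under strong feedback this forces heavy regularization, so the model that is stabilized is no longer the one the learner wanted. The question remains whether a kernel classifier can be stabilized at the learner's own choice of $C$.

Our starting point is a detail of the experiments in~\cite{zhong25}. To simulate a response to a nonlinear model, the authors let each individual draw $100$ nearby points and move to the one with the most favorable score. Such an individual is simple. A population of them need not be: it can have arbitrarily large sensitivity, react to infinitely many directions of the feature space, and follow no parametric law. We show that the simplicity of individuals is nevertheless enough. The number of options per individual, $k$, takes over the role of the dimension, and the dependence on it is polynomial. Our contributions are as follows:

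\begin{itemize}
\item We give an algorithm that finds a single $\delta$-stable kernel classifier with $\widetilde O(k^2(C/\delta)^4)$ deployments, for every population of individuals who best respond among $k$ options and whose retraining map has bounded sensitivity (Theorem~\ref{upper}). The bound is dimension-free and logarithmic in the sensitivity, and it covers the hinge loss. It extends to other comparison-based choice rules and tolerates a small fraction of arbitrary individuals.

\item We prove a lower bound that matches in $k$, $\delta$ and the dimension up to logarithmic factors (Theorem~\ref{lower}). It holds for the linear SVM with $C=1$, against all randomized learners that use polynomially many samples per deployment, when $k$, $1/\delta$ and the dimension exceed a polylogarithmic threshold. It also shows that best responders with unrestricted options force superpolynomially many deployments.

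\item We show that the logarithmic dependence on the sensitivity cannot be removed, even with two options in one dimension (Proposition~\ref{logrho}).
\end{itemize}

Our algorithm solves a fixed-point problem offline in every round. It therefore overcomes the information barrier of~\cite{anagnostides26} for these populations, and makes no claim about the computational one.

The proofs draw on several earlier ideas. Individual-level response models appear in strategic classification~\cite{hardt16,jagadeesan21}. Fitted models of the response are used to seek performative optimality in~\cite{lin24}, with parametric families, and in~\cite{kim23}, when only outcomes are affected. We correct a synthetic population by multiplicative weights, as~\cite{hardt10} corrects a synthetic database, and we act on a fixed point of the current forecast, as in deterministic calibration~\cite{kakade08}. Growing a subspace on demand~\cite{balcan15} and combining a finite cover with random perturbation~\cite{haghtalab20} are also known devices. The lower bound uses the path-following maps of~\cite{hirsch89} and the communication approach to fixed points of~\cite{roughgarden16,babichenko17}. Its new component is a population of $k$-option individuals that acts as a memory of $\widetilde\Omega(k^2/\delta^4)$ bits and is read correctly at every $\delta$-stable model.

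Section~\ref{method} presents the algorithm and its analysis, Section~\ref{optimality} proves the lower bounds, and Section~\ref{conclusion} concludes.

\section{Performative Stability via Simulated-Population Retraining}\label{method}

This section develops \textbf{S}imulated-\textbf{P}opulation \textbf{R}etraining (SPR). We state the problem, define the populations under study, and give the main guarantee. We then analyze a single deployment, construct the simulated population, and combine the two in an algorithm.

\subsection{Problem Statement}

Let $\phi$ be the measurable feature map of a kernel, with values in a separable Hilbert space $\cH$ and $\|\phi(x)\|\le1$. Let $\ell:\R\to\R$ be convex and $1$-Lipschitz, for example the hinge loss $\max(0,1-t)$. For a distribution $P$ of pairs $(x,y)$ with $y\in\{\pm1\}$, put
\begin{equation}\label{objective}
L(h;P)=\tfrac12\|h\|^2+C\,\E_{P}\,\ell\big(y\ip{h}{\phi(x)}\big),\qquad G(\theta)=\arg\min_{h\in\cH}L(h;\cD(\theta)).
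\end{equation}
The objective is $1$-strongly convex, and its minimizer over any closed subspace has norm at most $C$. A model $\theta$ is \textit{$\delta$-stable} if $\|G(\theta)-\theta\|\le\delta$. In one \textit{deployment}, the learner chooses one model $\theta\in\cH$ and receives independent samples from $\cD(\theta)$. It observes nothing else.

\subsection{Definition of $k$-Option Populations}

\begin{definition}[$k$-option population]\label{population}
A \textit{$k$-option individual} consists of labeled points $(x_j,y_j)$ and affine functions $U_j(\theta)=\ip{a_j}{\theta}-c_j$ for $j=1,\dots,k$, together with a \textit{rule}. The rule maps the comparison pattern $(\sgn(U_i(\theta)-U_j(\theta)))_{i<j}$ to an index $j$, and the individual responds to $\theta$ with $(x_j,y_j)$. Rules come from a finite family $\cR$. A \textit{population} is any probability distribution $\mu$ over individuals, and $\cD_\mu(\theta)$ is the law of the response of a random individual.
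\end{definition}

No bound is placed on $a_j\in\cH$ or $c_j\in\R$. The main example is a \textit{best responder}, who maximizes score minus cost, $\ip{\theta}{\phi(x_j)}-c_j$, and breaks ties by index. Here $|\cR|=1$. The simulation in~\cite{zhong25} has $k=100$, $a_j=-\phi(x_j)$ and $c_j=0$. A label that flips with a probability monotone in the individual's own score is obtained by doubling $k$ and comparing the score with a random threshold. Linear decision trees with $k$ leaves are covered with $\log|\cR|=O(k\log k)$. Responses that range over a continuum, such as a shift proportional to $\theta$, are not covered.

For a target accuracy $\delta$ and a number $\rho\ge1$, we use two assumptions.
\begin{itemize}
\item[(A1)] There is a $k$-option population $\mu$ such that, for every $\theta$, the total variation distance between $\cD(\theta)$ and $\cD_\mu(\theta)$ is at most $\delta/(200C)$.
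\item[(A2)] If $\|\theta-\theta'\|\le\delta/(10\rho)$, then $\|G(\theta)-G(\theta')\|\le\delta/10$.
\end{itemize}
Some continuity is needed for stable models to exist~\cite{perdomo20}. Assumption (A2) asks for it only in the aggregate, and $\rho$ may be arbitrarily large. It holds whenever $G$ is $\rho$-Lipschitz, and hence under the bound $\varepsilon C$ of~\cite{zhong25} for any finite $\varepsilon$. It also holds if the law of $y\phi(x)$ is $\varepsilon$-Lipschitz in $\theta$ for the Wasserstein distance $W_1$. In that case strong convexity gives $\|G(\theta)-G(\theta')\|^2\le2C^2\varepsilon\|\theta-\theta'\|$, so $\rho=\max\{1,20C^2\varepsilon/\delta\}$ suffices.

\subsection{Performative Stability of SPR}

\begin{theorem}\label{upper}
Let $0<\delta\le C$, $\gamma=\delta/C$, $0<\beta\le1/2$ and $d=\min\{\dim\cH,\lceil5000k/\gamma^2\rceil\}$. Assume (A1) and (A2), with $k$, $\cR$ and $\rho$ known to the learner. Then SPR returns a $\delta$-stable model with probability at least $1-\beta$. It makes at most
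\begin{equation}\label{rate}
T=O\!\left(\frac{1}{\gamma^2}\Big(kd\log\frac{k\rho}{\gamma\beta}+\log|\cR|\Big)\right)
\end{equation}
deployments and draws $O(\gamma^{-2}\log(T/\beta))$ samples from each. In particular, for best responders and any kernel bounded by one, $T=O\big(k^2\gamma^{-4}\log\frac{k\rho}{\gamma\beta}\big)$.
\end{theorem}

The rest of this section proves the theorem. Replacing $\theta$ by $\theta/C$ and $\ell(t)$ by $\ell(Ct)/C$ preserves all the assumptions. We therefore take $C=1$ and $\delta=\gamma\le1$.

\subsection{Finite-Sample Analysis of One Deployment}

SPR maintains orthonormal vectors $u_1,\dots,u_s\in\cH$, starting from $s=0$. We identify their span with $\R^s$. All deployments are made by the following procedure, which takes a model $\theta\in\R^s$.

\medskip\noindent\textsc{Retrain}$(\theta)$:
\begin{enumerate}
\item Deploy $\theta$ and draw two batches of $N$ samples. Let $g$ minimize the empirical version of Eq.~\eqref{objective} on the first batch over all of $\cH$. Let $h$ be the projection of $g$ onto $\R^s$.
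\item If $g\ne h$, put $u=(g-h)/\|g-h\|$. If the mean of $|\ip{u}{\phi(x)}|$ on the second batch exceeds $\delta/25$, append $u$ to the basis and \textit{end the current round} of SPR.
\item Otherwise, if $\|h-\theta\|\le0.9\delta$, \textit{stop} SPR and output $\theta$. If not, return $h$.
\end{enumerate}

Call a deployment \textit{accurate} if $L(g;\cD(\theta))\le\min L(\cdot\,;\cD(\theta))+\delta^2/400$ and the mean in step~2, if computed, is within $\delta/50$ of its expectation. For a $1$-strongly convex objective of the form~\eqref{objective}, with a convex $1$-Lipschitz loss and features of norm at most one, the empirical minimizer has excess objective $O(\log(1/\beta')/N)$ with probability $1-\beta'$, in any dimension~\cite{sridharan08}. Together with Hoeffding's inequality, this shows that $N=O(\delta^{-2}\log(T/\beta))$ makes all of $T$ adaptively chosen deployments accurate with probability at least $1-\beta/2$.

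\begin{lemma}\label{retrain}
Suppose that all deployments are accurate. Then $s\le d$ at all times. Whenever step~3 is reached,
\begin{equation}\label{excess}
L(h;\cD(\theta))\le\min L(\cdot\,;\cD(\theta))+\delta^2/200\quad\text{and}\quad\|h-G(\theta)\|\le\delta/10.
\end{equation}
In particular, any output is $\delta$-stable.
\end{lemma}

\begin{proof}
If $u$ is appended at $\theta$, then $\E_{\cD(\theta)}|\ip{u}{\phi(x)}|\ge\delta/50$. By (A1), the same expectation under $\cD_\mu(\theta)$ is at least $3\delta/200$. Every response is one of the individual's options, so Jensen's inequality gives
\[
\E_\mu\sum_{j=1}^k\ip{u}{\phi(x_j)}^2\ge(3\delta/200)^2\ge\delta^2/5000.
\]
This inequality no longer involves $\theta$. Summing it over $u_1,\dots,u_s$ and applying Bessel's inequality yields $s\delta^2/5000\le k$. Hence $s\le d$.

Suppose that step~3 is reached with $r=\|g-h\|>0$. Then $m=\E_{\cD(\theta)}|\ip{u}{\phi(x)}|\le3\delta/50$, and
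\[
L(h;\cD(\theta))-L(g;\cD(\theta))\le-r^2/2+rm\le m^2/2\le\delta^2/400.
\]
This proves the first part of Eq.~\eqref{excess}, which is immediate if $r=0$. The second part follows from strong convexity.
\end{proof}

\subsection{A Finite Catalogue of Individuals}

Next we build a finite set of individuals in $\R^d$ that approximates every real individual, whatever basis is eventually found. Set
\[
\omega=\frac{\delta}{10\rho\sqrt d},\qquad \tau=\frac{\beta\omega\delta^2}{32000\,k^2d}.
\]
On $\R^s$, a difference $U_i-U_j$ has the form $\theta\mapsto A\cdot(1,\theta)$ with $A=(A_0,\dots,A_s)$. An individual is \textit{nearly tied} at $\theta\in\R^s$ if some pair $i<j$ has $A\ne0$ and $|A\cdot(1,\theta)|\le\tau\|A\|_\infty$.

\begin{lemma}\label{ties}
Let $s\le d$, let $\theta\in\R^s$ satisfy $\|\theta\|\le1$, and let $\xi$ be uniform on $[-\omega,\omega]^s$. Any fixed individual is nearly tied at $\theta+\xi$ with probability at most $2k^2d\tau/\omega$.
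\end{lemma}

\begin{proof}
Fix a pair and scale so that $\|A\|_\infty=1$. If $|A_l|<1/(4d)$ for all $l\ge1$, then $|A_0|=1$. The coordinates of $\theta+\xi$ lie in $[-2,2]$, so $|A\cdot(1,\theta+\xi)|\ge1/2>\tau$. Otherwise some $l\ge1$ has $|A_l|\ge1/(4d)$, and conditioning on all coordinates except $\xi_l$ bounds the probability by $4d\tau/\omega$. There are at most $k^2/2$ pairs.
\end{proof}

\begin{lemma}\label{catalogue}
There is a set $\cC$ of $k$-option individuals for the linear kernel on the unit ball of $\R^d$, with
\[
\ln|\cC|=O\Big(kd\log\frac{k\rho}{\delta\beta}+\log|\cR|\Big),
\]
that has the following property. For any orthonormal $u_1,\dots,u_{s^*}\in\cH$ with $s^*\le d$, each individual in $\cH$ can be assigned a representative in $\cC$ such that:
\begin{enumerate}
\item the two have the same labels, and the $j$-th point of the representative is within $\delta^2/400$ of $(\ip{\phi(x_j)}{u_l})_{l\le s^*}$;
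\item for every $s\le s^*$, the two choose the same index at each $\theta\in[-2,2]^s$ at which the individual is not nearly tied.
\end{enumerate}
Here vectors with fewer than $d$ coordinates are padded with zeros.
\end{lemma}

\begin{proof}
Describe $k$ affine functions on $\R^d$ by a matrix $Z\in\R^{k\times(d+1)}$ with rows $Z_j$, and let $J=\lceil(2d+1)/\tau\rceil$. Call two matrices equivalent if they give the same sign in $\{-,0,+\}$ to each of the linear forms
\[
(Z_i-Z_j)_l-t\,(Z_i-Z_j)_{l'},\qquad i<j,\quad 0\le l,l'\le d,\quad t\in[-1,1]\cap J^{-1}\mathbb Z.
\]
There are $m\le k^2(d+1)^2(2J+1)$ forms. The standard count of faces in a hyperplane arrangement bounds the number of classes by $\sum_{i\le k(d+1)}2^i\binom mi\le(2m+1)^{k(d+1)}$. Fix one matrix from each class. Fix also a $(\delta^2/400)$-net of the unit ball with at most $(1200/\delta^2)^d$ points. An element of $\cC$ consists of one of these matrices, $k$ net points, $k$ labels and a rule. This gives the bound on $|\cC|$.

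Given an individual and a basis, put $u_l=0$ for $l>s^*$ and form the matrix with rows $(-c_j,\ip{a_j}{u_1},\dots,\ip{a_j}{u_d})$. The representative uses the equivalent fixed matrix, the nearest net points, and the same labels and rule. Property~1 is clear.

For property~2, fix a pair $i<j$. Let $A$ and $A'$ be coordinates $0,\dots,s$ of the row differences of the two matrices. The forms with $t=0$ show that $A_l$ and $A'_l$ have the same sign for every $l$. Thus $A=0$ implies $A'=0$. Otherwise choose $l'$ with $|A_{l'}|=\|A\|_\infty$. The ratios $A_l/A_{l'}\in[-1,1]$ and $A'_l/A'_{l'}$ compare in the same way with every grid value $t$, so they differ by at most $1/J$. Therefore
\[
\left|\frac{A\cdot(1,\theta)}{A_{l'}}-\frac{A'\cdot(1,\theta)}{A'_{l'}}\right|\le\frac{2d+1}{J}\le\tau<\left|\frac{A\cdot(1,\theta)}{A_{l'}}\right|.
\]
Hence $A\cdot(1,\theta)$ and $A'\cdot(1,\theta)$ have the same sign. The comparison patterns agree, and so do the choices.
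\end{proof}

\subsection{Algorithm for SPR}

A probability vector $w$ on $\cC$ is a \textit{simulated population}. For $\theta\in\R^s$, let $G_w(\theta)$ minimize $L(\cdot\,;\cD_w(\theta))$ over $\R^s$. This map is piecewise constant and can be evaluated without a deployment. Its average
\[
\overline G_w(\theta)=\E_\xi\,G_w(\theta+\xi),\qquad\xi\text{ uniform on }[-\omega,\omega]^s,
\]
is a continuous self-map of the unit ball of $\R^s$, so it has a fixed point by Brouwer's theorem. Algorithm~\ref{spr} deploys an approximation of this fixed point. If that model is not stable for the real population, the algorithm either finds a new direction or finds a statistic that separates the real population from the simulated one. Each $u_l$ is a finite combination of observed feature vectors, so $\cH$ is accessed only through the kernel.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
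\Input{$k$, $\cR$, $\rho$, $\delta$, $\beta$}
\Output{The model at which \textsc{Retrain} stops}
\BlankLine
$s\leftarrow0$;\quad $w\leftarrow$ uniform on $\cC$;\quad $T_0\leftarrow d+\lceil50\ln|\cC|/\delta^2\rceil$\;
\For{at most $2T_0$ rounds}{
Find a rational $\theta\in\R^s$ with $\|\theta\|\le1$ and $\|\theta-\overline G_w(\theta)\|\le\delta/20$\;
$h\leftarrow\textsc{Retrain}(\theta)$\;
Draw $\xi$ uniformly from $[-\omega,\omega]^s$, conditioned on $\|G_w(\theta+\xi)-h\|\ge0.8\delta$\;
$\theta'\leftarrow\theta+\xi$;\quad $g'\leftarrow G_w(\theta')$;\quad $h'\leftarrow\textsc{Retrain}(\theta')$\;
$\psi(x,y)\leftarrow\big(\ell(y\ip{g'}{x})-\ell(y\ip{h'}{x})\big)/\|g'-h'\|$\;
For $\iota\in\cC$, let $\Psi(\iota)$ be the value of $\psi$ at the response of $\iota$ to $\theta'$\;
Multiply each $w(\iota)$ by $\exp(\delta\Psi(\iota)/5)$ and normalize\;
}
\caption{Simulated-Population Retraining (SPR). The run is declared a failure if $s$ exceeds $d$, if $g'=h'$, or if the loop ends without an output.}\label{spr}
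\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{upper}]
The algorithm makes at most $T=4T_0$ deployments, which gives Eq.~\eqref{rate} by Lemma~\ref{catalogue}. We prove that it succeeds in three steps.

\underline{Step 1: near ties are rare.} If \textsc{Retrain}$(\theta)$ returns $h$, then
\[
\E_\xi\|G_w(\theta+\xi)-h\|\ge\|\overline G_w(\theta)-h\|\ge0.9\delta-0.05\delta.
\]
The norm inside the expectation is at most $2$, so the event on which $\xi$ is conditioned has probability at least $\delta/40$. Let $b_t$ be the $\mu$-mass of the individuals who are nearly tied at $\theta'$ in round $t$, with $b_t=0$ if no $\theta'$ is drawn. By Lemma~\ref{ties},
\[
\E\,b_t\le\frac{40}{\delta}\cdot\frac{2k^2d\tau}{\omega}=\frac{\beta\delta}{400}.
\]
By Markov's inequality, $\sum_tb_t\le T_0\delta/100$ with probability at least $1-\beta/2$. From now on, fix a run in which this holds and all deployments are accurate. Such runs have probability at least $1-\beta$.

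\underline{Step 2: each update uses a separating statistic.} Consider a round in which both calls to \textsc{Retrain} return. Since $\|\xi\|\le\delta/(10\rho)$, assumption (A2) and Eq.~\eqref{excess} give $\|h-h'\|\le0.3\delta$. Hence $\Delta=\|g'-h'\|\ge\delta/2$. On the unit ball, $\psi$ is therefore bounded by $1$ in absolute value and is $(4/\delta)$-Lipschitz in $x$. We apply $\psi$ to real data through the coordinates of $\phi(x)$ in the basis.

Put $q=(\|g'\|^2-\|h'\|^2)/2$. The point $g'$ minimizes the simulated objective over $\R^s$, while $h'\in\R^s$ satisfies Eq.~\eqref{excess} for the real one. Thus
\[
q+\Delta\,\E_{\cD_w(\theta')}\psi\le-\Delta^2/2,\qquad q+\Delta\,\E_{\cD(\theta')}\psi\ge-\delta^2/200.
\]
Subtracting, we obtain
\begin{equation}\label{gap}
\E_{\cD(\theta')}\psi-\E_w\Psi\ge\frac\Delta2-\frac{\delta^2}{200\Delta}\ge0.24\,\delta.
\end{equation}

\underline{Step 3: there are fewer than $T_0$ updates.} Suppose that there are at least $T_0$, and let $I$ be the set of rounds containing the first $T_0$. Let $w^*$ be the image of $\mu$ in $\cC$ under Lemma~\ref{catalogue}, applied to the \textit{final} basis of the run. We pass from $\E_{\cD(\theta')}\psi$ to $\E_{w^*}\Psi_t$ in round $t\in I$. This costs at most $\delta/100$ for (A1), at most $\delta/100$ for rounding the points, and at most $2b_t$ for near ties. By Eq.~\eqref{gap},
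\begin{equation}\label{gain}
\sum_{t\in I}(\E_{w^*}\Psi_t-\E_{w_t}\Psi_t)\ge0.22\,\delta T_0-2\sum_tb_t\ge\frac{\delta T_0}{5}.
\end{equation}
On the other hand, with $\lambda=\delta/5$, telescoping and Hoeffding's lemma give
\[
\lambda\sum_{t\in I}\Psi_t(\iota)-\ln|\cC|\le\sum_{t\in I}\ln\E_{w_t}e^{\lambda\Psi_t}\le\lambda\sum_{t\in I}\E_{w_t}\Psi_t+\frac{\lambda^2T_0}{2}
\]
for every $\iota\in\cC$. This holds on every run, so we may average it over $w^*$, although $w^*$ depends on the run. Comparing with Eq.~\eqref{gain} yields $T_0\le50\ln|\cC|/\delta^2$, a contradiction.

By Lemma~\ref{retrain}, at most $d\le T_0$ rounds end by extending the basis. So the algorithm stops within $2T_0$ rounds, and its output is $\delta$-stable by the same lemma.
\end{proof}

\section{Optimality of the Deployment Bound}\label{optimality}

The bound in Theorem~\ref{upper} is a product of three factors: $k$ affine functions, $d$ coordinates for each, and $1/\delta^2$ from multiplicative weights. In this section we show that all three are necessary at once. Throughout, we use the hinge loss, $C=1$ and the linear kernel on the unit ball of $\R^p$. All individuals are best responders, and the options of an individual may carry different labels. The minimizer in Eq.~\eqref{objective} lies in the unit ball, where the hinge loss is affine. Consequently,
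\begin{equation}\label{linear}
G(\theta)=\E_{\cD(\theta)}[yx].
\end{equation}

\begin{theorem}\label{lower}
There is an absolute constant $c$ with the following property. Let $k\ge2$, $0<\delta\le1/2$ and $\Lambda=\log_2(k/\delta)$, and assume that $\min\{k,p,1/\delta\}\ge\Lambda^c$. Suppose that a randomized learner makes at most $T$ deployments, with at most $N\ge1$ samples each. Suppose also that it returns a $\delta$-stable model with probability at least $0.9$ for every population of $k$-option best responders whose retraining map is $(k/\delta)^c$-Lipschitz. Then
\[
T\ge\frac{k\min\{p,\,k/\delta^2\}}{\delta^2\,\Lambda^c\,\log_2(N+1)}.
\]
\end{theorem}

For $N=\poly(k/\delta)$ this matches Theorem~\ref{upper} up to a power of $\Lambda$, and for $p\ge k/\delta^2$ it is $\widetilde\Omega(k^2/\delta^4)$. Taking $\delta=1/p$ and $\log_2k=\lfloor p^{1/(2c)}\rfloor$ for large $p$ gives $T\log_2(N+1)\ge2^{p^{\Omega(1)}}$. Thus the restriction on the number of options in Theorem~\ref{upper} cannot be dropped.

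\subsection{A Hard Fixed-Point Problem}

An input to $\textsc{Last}_n$ is an ordering of $\{0,1\}^n$ that starts at $0^n$. It is given by its successor and predecessor tables, in which the two ends point to themselves where they have no neighbor. The task is to output the last vertex. On tables that do not describe such an ordering, any output is allowed. In the \textit{two-party version}, each of the $2n2^n$ input bits is the inner product modulo $2$ of a $b$-bit block held by Alice and a $b$-bit block held by Bob.

We use the following case of the lifting theorem of Chattopadhyay et al.~\cite[Theorem~1.2]{cfkmp21}. Consider any search problem on $m$ bits, and let $b$ be at least a suitable constant times $\log m$. Then the public-coin communication complexity of its two-party version with error $\epsilon$ is $\Omega((R-O(1))\,b)$, where $R$ is its randomized query complexity with error $\epsilon+2^{-\Omega(b)}$.

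\begin{lemma}\label{communication}
For large $n$ and a suitable $b=O(n)$, the two-party version of $\textsc{Last}_n$ requires $\Omega(2^n)$ bits of public-coin communication for error $0.2$.
\end{lemma}

\begin{proof}
Choose the ordering uniformly at random, and let a query to a vertex reveal both of its neighbors. After $t$ queries that miss the last vertex, the revealed edges divide the vertices into at least $2^n-2t$ chains. The chains that do not contain $0^n$ occur in uniformly random order. So the next query, or the output, is the last vertex with probability at most $1/(2^n-2t-1)$. With at most $2^n/10$ queries, the success probability is below $1/2$. The lifting theorem completes the proof.
\end{proof}

The next lemma is a version of the construction in~\cite{hirsch89}, with a hypercube embedding as in~\cite{daskalakis13,rubinstein15}. We prove it to make the required form explicit.

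\begin{lemma}\label{brouwer}
Let $m=2n+2$. Each valid input to $\textsc{Last}_n$ defines a $\poly(n)$-Lipschitz map $F:\R^m\to[0,1]^m$ such that:
\begin{enumerate}
\item given oracle access to the input, $F$ can be evaluated at a rational point to accuracy $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the bit length of the point;
\item for some $\eta_0=1/\poly(n)$, the last vertex can be read off from any $X$ with $\|F(X)-X\|_\infty\le\eta_0$, without access to the input.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{The path.} Replace each edge $u\to u'$ of the ordering by the route
\[
(u,u,0)\to(u,u',0)\to(u,u',1)\to(u',u',1)\to(u',u',0)
\]
in $\{0,1\}^{2n+1}$, flipping differing bits from left to right. In layer $0$ the first block identifies $u$, and in layer $1$ the second block identifies $u'$. The result is therefore a simple path, and membership in it and neighbors along it can be computed from $O(1)$ table entries. Let $e$ be the remaining coordinate vector of $\R^m$, and prepend the ray $\dots,2e,e,0$. The final point $z^*$ of this lattice path determines the last vertex.

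\underline{The field.} Tile $\R^m$ by unit cubes centered at lattice points. In each cube on the path, other than that of $z^*$, join the centers of the entry and exit faces by a curve. On the ray this is a segment, and elsewhere it is a quarter circle of radius $1/2$ that meets both faces orthogonally. For $x$ in such a cube, let $\pi(x)$ be the nearest point of the curve and put $s=10\|x-\pi(x)\|$. Let $\mathbf t$ be the forward unit tangent at $\pi(x)$, and let $\mathbf n$ be the unit vector from $x$ toward $\pi(x)$. Define
\[
V(x)=\begin{cases}
(1-s)\mathbf t+10(\pi(x)-x),&s\le1,\\
(2-s)\mathbf n-(s-1)\mathbf t,&1\le s\le2,\\
-(3-s)\mathbf t+(s-2)e,&2\le s\le3,\\
e,&s\ge3.
\end{cases}
\]
On cubes off the path, put $V=e$. On the boundary of a path cube, $V=e$ except on discs of radius $0.3$ in the entry and exit faces. On these discs, $\pi(x)$ is the center of the face and $\mathbf t$ is the direction of the lattice edge. Hence neighboring cubes agree. In the cube of $z^*$, extend the boundary values by $V(z^*+\alpha(x-z^*))=\alpha V(x)$ for $0\le\alpha\le1$.

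The map $\pi$ is $O(1)$-Lipschitz where $s\le3$, so $V$ is $\poly(n)$-Lipschitz. There we also have $\mathbf n\perp\mathbf t$ and $\ip{\mathbf t}{e}\le0$, which gives $1/2\le\|V\|^2\le1$ outside the cube of $z^*$. It follows that $\|V(x)\|^2\ge1/32$ whenever $\|x-z^*\|_\infty\ge1/8$.

\underline{The map.} Let $\mathcal B$ be the ball of radius $R=2m$ about the origin. Let $f(x)$ be the projection of $x+V(x)$ onto $\mathcal B$, and let $F$ be $f$ written in the coordinates $X$ given by $x=R(2X-\mathbf 1)$. The Lipschitz bound and property~1 follow from the formulas.

Put $z=f(x)$. The optimality condition for the projection gives
\begin{equation}\label{vi}
\ip{V(z)}{z'-z}\le\poly(n)\,\|z-x\|\qquad\text{for all }z'\in\mathcal B.
\end{equation}
Suppose that $\|z-z^*\|_\infty\ge1/8$. We exhibit $z'$ for which the left side is at least $1/(200R)$. If $\|z\|\le R-1$, take $z'=z+V(z)$. Otherwise $z$ lies in no cube centered at a hypercube vertex. Write $z=z_\perp+z_ee$ with $z_\perp\perp e$, and put $s=10\|z_\perp\|$.
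\begin{itemize}
\item If $z_e\le0$, then $V(z)=e$, and $z'=Re$ gives at least $R$.
\item If $z_e>0$ and $s<1$, then $z_e\ge1$ and $V(z)=-(1-s)e-10z_\perp$. The choice $z'=0$ gives at least $1-s+s^2/10\ge1/10$.
\item If $z_e>0$ and $s\ge1$, then $V(z)$ is a convex combination of $e$ and $-z_\perp/\|z_\perp\|$. The choice $z'=Re$ gives at least $\min\{R-z_e,\|z_\perp\|\}\ge1/(200R)$.
\end{itemize}
For small enough $\eta_0=1/\poly(n)$, Eq.~\eqref{vi} therefore forces $\|x-z^*\|_\infty\le1/4$. Rounding $x$ recovers $z^*$.
\end{proof}

\subsection{A Small Network with Table Lookups}

We now express the fixed-point condition by a network of polylogarithmic size. A \textit{table} is a function $\mathsf A:\{0,1\}^a\to\{\pm1\}$. Each player pads their string to length $2^a$, writes it with entries $\pm1$, and stores it as the entrywise product of two tables. A \textit{network} has nodes $v$ with real values $r_v$, of two kinds. Write $\clip$ for truncation to $[0,1]$. The values form an \textit{$\eta$-solution} if the following conditions hold.
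\begin{itemize}
\item A \textit{linear node} $v$ has an affine function $A_v$ of the node values. We require $|r_v-\clip A_v(r)|\le\eta$.
\item A \textit{lookup node} $v$ has one of the four tables $\mathsf A$ and a list of $a$ linear nodes, its address. If the values of these nodes are all within $\eta$ of the bits of some $z\in\{0,1\}^a$, we require $|r_v-(1+\mathsf A(z))/2|\le\eta$. Otherwise we require nothing.
\end{itemize}

\begin{lemma}\label{network}
There is a network, independent of the contents of the tables, whose size and coefficients are bounded by $\poly(n,a)$, and a number $\eta_1=1/\poly(n,a)$, such that the following holds. For every valid input and every $\eta\le\eta_1$, the last vertex can be read off from any $\eta$-solution.
\end{lemma}

\begin{proof}
We use the averaging technique of~\cite{dgp09,cdt09}. Take linear nodes $X_1,\dots,X_m$ and an integer $J=\poly(n)$, and let $\eta\le1/J\le1/6$. For $t,i\in\{0,\dots,J-1\}$ and $l\le m$, add a comparator node with the function
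\[
\clip\big(\tfrac12+2J^2(X_l-(iJ+t)/J^2)\big).
\]
This is $0$ or $1$ unless $X_l$ is within $1/(4J^2)$ of the threshold, which happens for at most one pair $(t,i)$ for each $l$. So for all but $m$ shifts $t$, every comparator of that shift is within $\eta$ of the correct bit. Call these shifts good. For a good shift, the fraction of ones among the bits for coordinate $l$ is within $2/J$ of $X_l$.

For each shift, attach a Boolean circuit of size $\poly(n,a)$, made of NAND gates and table lookups, that evaluates $F$ at this approximation of $X$. It outputs $J$ bits for each coordinate, whose mean is within $2/J$ of the value. Such a circuit exists by Lemma~\ref{brouwer}, since each input bit of $\textsc{Last}_n$ is computed from $4b$ table entries. Let all address and output wires be outputs of NAND gates, and implement NAND by the linear node $\clip(5-3r-3r')$. By induction, all wires of a good shift are within $\eta$ of their correct values. The outputs of the other shifts lie in $[-\eta,1+\eta]$.

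Finally, let the affine function of $X_l$ be the mean of the $J^2$ output nodes for coordinate $l$. If $\lambda$ is the Lipschitz constant of $F$ in the maximum norm, every $\eta$-solution satisfies
\[
\|X-F(X)\|_\infty\le(2\lambda+2+2m)/J+2\eta.
\]
This is at most $\eta_0$ for a large enough polynomial $J$.
\end{proof}

\subsection{Construction of the Population}

\subsubsection{Parameter Setting}

Choose $M=\Lambda^{c_0}$, with $c_0$ an absolute constant, so large that $M\ge400\Lambda$ and that, for all $n,a\le4\Lambda$, the network of Lemma~\ref{network} has at most $M/2$ nodes, coefficients at most $M$ in absolute value, and $\eta_1\ge1/M$. Let $Q$, $K$ and $D$ be, in this order, the largest powers of two with
\begin{equation}\label{parameters}
Q\le\delta^{-2}M^{-24},\qquad K\le k/M,\qquad D\le\min\{KQ,\,p/M\}.
\end{equation}
They are at least one when $c$ is large enough, and in particular $\delta\le M^{-12}$. Factor $D=D_1D_2$ into powers of two with $D_1\le K$ and $D_2\le Q$. The address length is $a=\log_2(DKQ)\le4\Lambda\le M/100$. Let $n$ be the largest integer for which each player's string, of length $O(n^22^n)$, fits in $2^a$ entries. Then
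\begin{equation}\label{size}
2^n\ge\frac{k\min\{p,k/\delta^2\}}{\delta^2\poly(\Lambda)},
\end{equation}
and $n$ is large when $c$ is. The polynomial here does not depend on $c$.

Split an address into four bit strings $(i_1,i_2,j,z)$, which take $D_1$, $D_2$, $K$ and $Q$ values. Write $i=(i_1,i_2)$. For a set $S$ of bit positions, let $\chi_S(z)=(-1)^{\sum_{l\in S}z_l}$, and expand
\[
\mathsf A(i,j,z)=\sum_S\widehat{\mathsf A}_{ij}(S)\chi_S(z).
\]
Call $\mathsf A$ \textit{flat} if all its coefficients are at most $B=\sqrt{2\ln(8DKQ)/Q}$ in absolute value. By Hoeffding's inequality and a union bound, a uniformly random table is flat with probability at least $3/4$. Its product with any fixed table is also uniformly random. So every table is a product of two flat tables, and each player uses such a factorization. Note that $QB\le\sqrt{MQ}$.

We reserve one coordinate $\theta_v$, with unit vector $e_v$, for each node. We also reserve a block $\theta^{(v)}\in\R^D$ for each lookup node. This takes at most $MD\le p$ coordinates. A model $\theta$ defines node values and block values by
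\[
r_v=\begin{cases}\frac12+M\theta_v,&v\text{ linear},\\[2pt] \frac12+MQB\,\theta_v,&v\text{ a lookup},\end{cases}
\qquad g^{(v)}=M^{10}\sqrt{D_2}\;\theta^{(v)}.
\]

\subsubsection{The Individuals}

The population has one group of \textit{gates} for each linear node. It has one group of \textit{decoders} and one group of \textit{readers} for each lookup node. Each group has mass $1/M$, and everyone else responds with $x=0$. The decoders turn $i$ into a coordinate vector of the block, and the readers use that vector to fetch a table entry. An individual with fewer than $k$ options repeats one of them.

Gates and readers share one device. Suppose that we want an individual to choose the option $o$ that maximizes a prescribed affine function $W_o(\theta)=\ip{a_o}{\theta}-c_o$. We give option $o$ the features and cost
\begin{equation}\label{local}
x_o=e_v/2+\zeta+\kappa a_o,\qquad\text{cost }\kappa c_o.
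\end{equation}
Here $\kappa>0$ is small, and $\zeta$ is uniform on the ball of radius $1/4$, common to the individual's options and independent of everything else. A best responder then maximizes $W_o$, and the choice depends on neither $\kappa$ nor $\zeta$. By Eq.~\eqref{linear}, such a group contributes $\E[y]\,e_v/(2M)$ to $G(\theta)$, up to a term that vanishes with $\kappa$. We take $\kappa$ so small that all features lie in the unit ball and these terms have total norm at most $\delta$.

For a lookup node, let $r^{1},r^{2},r^{3},r^{4}$ be the values of the four parts of its address, and write $g=g^{(v)}$. In the utilities below, the terms that are quadratic in $r$ are common to all options. We drop them, which makes the utilities affine in $\theta$. Each $\nu_o$ is an independent uniform number in $[0,0.1]$, drawn once as part of the individual.

\textit{Gates.} A gate for node $v$ has two options of the form~\eqref{local}. One has label $+1$ and utility $A_v(r)-Z$, with $Z$ uniform on $[0,1]$. The other has label $-1$ and utility $0$.

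\textit{Decoders.} A decoder draws a uniformly random set $S$ of bit positions of $i_2$. Its options are pairs $o=(i_1',t)$ with $t\in\{0,\dots,\log_2D_2\}$. Put
\[
W_o(\theta)=-\|r^{1}-i_1'\|^2-\Big(\sum_{l\in S}r^{2}_l-t\Big)^2+\nu_o,\qquad
h_o=\frac1{\sqrt{D_2}}\sum_{i_2'}\chi_S(i_2')\,e_{(i_1',i_2')},
\]
where the $e_{(i_1',i_2')}$ are the unit vectors of the block. Write $W_o(\theta)=\ip{a_o}{\theta}-c_o$. The vector $a_o$ is supported on coordinates of linear nodes, and $\|a_o\|\le M(2a+2a^2)\le M^3$. Option $o$ has features $M^{-7}a_o+M^{-9}h_o$, cost $M^{-7}c_o$ and label $(-1)^t$. So a decoder maximizes $W_o(\theta)+M^{-2}\ip{\theta}{h_o}$.

\textit{Readers.} A reader for a node with table $\mathsf A$ draws a uniformly random set $S$ of bit positions of $z$. It then draws independent signs $\sigma_{i'j'}$ with means $\widehat{\mathsf A}_{i'j'}(S)/B$, and independent uniform signs $\epsilon_{i'}$. Its options are $o=(j',t,\alpha,\alpha')$ with $t\in\{0,\dots,\log_2Q\}$ and $\alpha,\alpha'\in\{\pm1\}$. They have the form~\eqref{local}, with label $\alpha\alpha'(-1)^t$ and utility
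\[
W_o(\theta)=-10D\|r^{3}-j'\|^2-\Big(\sum_{l\in S}r^{4}_l-t\Big)^2
+\alpha\sum_{i'}\epsilon_{i'}g_{i'}+\alpha'\sum_{i'}\epsilon_{i'}\sigma_{i'j'}g_{i'}+\nu_o.
\]

No individual has more than $4K(1+\log_2Q)\le KM\le k$ options. Only the readers depend on the tables.

\begin{lemma}\label{realize}
The retraining map of this population is $\poly(k/\delta)$-Lipschitz, with a bound independent of $\kappa$. The node values of any $\delta$-stable model form a $(1/M)$-solution of the network.
\end{lemma}

\begin{proof}
The functions that the individuals maximize, as written above, have gradients of norm $\poly(k/\delta)$. Condition on all of an individual's randomness except $Z$ or the $\nu_o$, which fixes its features and labels. Changing $\theta$ is then equivalent to shifting at most $k$ independent uniform variables of width at least $0.1$. So $\cD(\theta)$ is $\poly(k/\delta)$-Lipschitz in total variation, and Eq.~\eqref{linear} gives the first claim.

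Now let $\theta$ be $\delta$-stable. Then $\|\theta\|\le2$, and
\begin{equation}\label{ideal}
\Big\|\theta-\sum_{\text{gate and reader groups}}\frac{\E[y]\,e_v}{2M}-\sum_{\text{decoder groups}}\frac{\E[yx]}{M}\Big\|\le2\delta.
\end{equation}

\underline{Linear nodes.} The gates for $v$ have $\E[y]=2\clip A_v(r)-1$. All decoders together add at most $M^{-4}$ to coordinate $v$. Hence $|r_v-\clip A_v(r)|\le M(2\delta+M^{-4})\le1/M$.

\underline{Decoders.} Fix a lookup node whose address values are within $1/M$ of the bits $(i_1,i_2,j,z)$. Any sum of these values is within $a/M\le0.01$ of the corresponding sum of bits. Replacing a wrong $i_1'$ by $i_1$, or a wrong $t$ by $\sum_{l\in S}(i_2)_l$, therefore raises the quadratic part of a decoder's utility by at least $0.98$. The other terms change by at most $0.1+4M^{-2}$. So every decoder chooses $i_1'=i_1$ and has label $\chi_S(i_2)$. By orthogonality of the characters, the group contributes exactly $M^{-10}D_2^{-1/2}e_i$ to its block. No other group contributes to this block in Eq.~\eqref{ideal}. Thus
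\begin{equation}\label{onehot}
\|g-e_i\|\le2\delta M^{10}\sqrt Q\le2M^{-2}\le1/M.
\end{equation}

\underline{Readers.} Each of the two signed sums in a reader's utility is at most $\|g\|_1\le2D$ in absolute value. Replacing a wrong $j'$ by $j$ gains at least $9.8D-4D-0.1>0$, so $j'=j$. As before, $t=\sum_{l\in S}z_l$. Apply Hoeffding's inequality to the signs $\epsilon_{i'}$, using Eq.~\eqref{onehot}. Except with probability $4e^{-M^2/8}$, the two sums are within $1/2$ of $\epsilon_i$ and $\epsilon_i\sigma_{ij}$, respectively. In that case the reader chooses $\alpha=\epsilon_i$ and $\alpha'=\epsilon_i\sigma_{ij}$, so its label is $\sigma_{ij}\chi_S(z)$. Moreover,
\[
\E[\sigma_{ij}\chi_S(z)]=\frac1{QB}\sum_S\widehat{\mathsf A}_{ij}(S)\chi_S(z)=\frac{\mathsf A(i,j,z)}{QB}.
\]
The decoders contribute nothing to the coordinate of a lookup node. Hence Eq.~\eqref{ideal} gives
\[
\Big|r_v-\frac{1+\mathsf A(i,j,z)}2\Big|\le4QBe^{-M^2/8}+2\delta MQB\le\frac1M.
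\]
The last step uses $QB\le\sqrt{MQ}$, $Q\le2^{M/100}$ and $\delta\sqrt Q\le M^{-12}$.
\end{proof}

\subsection{From Deployments to Communication}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $c$ large enough to cover the Lipschitz bound in Lemma~\ref{realize}. Conditionally on everything except $\zeta$, a reader's features are uniform on a ball whose center is $e_v/2+\kappa a_o$. The vectors $a_o$ are bounded uniformly over all tables. By decreasing $\kappa$, we can therefore bring every reader sample within total variation distance $0.1/(TN)$ of the pair $(e_v/2+\zeta,\,y)$, in which $\zeta$ is independent of $y$. This holds for all $\theta$ at once. If the learner receives these pairs in place of the reader samples, it still returns a model that is $\delta$-stable for the actual population with probability at least $0.8$.

Alice and Bob simulate this modified interaction with public coins. For each deployment, they publicly assign the samples to groups and generate all samples that do not come from readers. For each reader group, the player who owns its table privately draws the number of positive labels and announces it. Given this number, the positions of the positive labels are uniform and the features do not depend on the tables. Both can be generated publicly. The players thus keep identical copies of the learner, at a cost of at most $M\lceil\log_2(N+1)\rceil$ bits per deployment.

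By Lemmas~\ref{realize} and~\ref{network}, a $\delta$-stable output reveals the last vertex. Lemma~\ref{communication} then gives $TM\lceil\log_2(N+1)\rceil=\Omega(2^n)$. Together with Eq.~\eqref{size}, this proves the theorem for a large enough absolute constant $c$.
\end{proof}

\subsection{Dependence on the Sensitivity}

\begin{proposition}\label{logrho}
Let $p=1$, $\delta<1/4$ and $\rho\ge6$. Suppose that a learner finds a $\delta$-stable model with probability at least $0.9$ for all populations of two-option best responders with a $\rho$-Lipschitz retraining map. Then it needs at least $\log_3(0.9\lfloor\rho/6\rfloor)$ deployments, even if it observes each $\cD(\theta)$ exactly.
\end{proposition}

\begin{proof}
Divide $[0,1/4]$ into $J=\lfloor\rho/6\rfloor$ equal intervals, and choose one of them, $I$, uniformly at random. An individual may choose $(x,y)=(1/2,+1)$ at cost $0$ or $(1,-1)$ at cost $Z/2$, where $Z$ is uniform on $I$. Then $G(\theta)=\frac12-\frac32\Pr[Z<\theta]$ is $6J$-Lipschitz, and every $\delta$-stable model lies in the interior of $I$. The outcome of a deployment is determined by whether $\theta$ lies to the left of this interior, inside it, or to its right. For fixed coins, a learner with $T$ deployments thus has at most $3^T$ possible outputs. Its success probability is at most $3^T/J$.
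\end{proof}

\section{Conclusion}\label{conclusion}

We have shown that a kernel classifier can be stabilized under strong feedback without changing its regularization and without randomizing among models. It suffices that each individual has at most $k$ options and that the retraining map has bounded sensitivity. For best responders, $\widetilde O(k^2(C/\delta)^4)$ deployments are then enough in any dimension, and the sensitivity costs only a logarithm. For $C=1$, the exponents of $k$ and $\delta$ are optimal under the conditions of Theorem~\ref{lower}. Three questions remain open: which populations also admit polynomial running time, whether the rate improves when choices cannot change labels, and what the optimal total number of samples is.

\begin{thebibliography}{99}
\bibitem{perdomo20} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, M.~Hardt, Performative prediction, ICML, 2020.
\bibitem{fp26b} G.~Farina, J.~C. Perdomo, Stabilizing performative feedback loops with minimal model deployments, arXiv:2609.14065, 2026.
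\bibitem{mendler20} C.~Mendler-D\"unner, J.~C. Perdomo, T.~Zrnic, M.~Hardt, Stochastic optimization for performative prediction, NeurIPS, 2020.
\bibitem{mofakhami23} M.~Mofakhami, I.~Mitliagkas, G.~Gidel, Performative prediction with neural networks, AISTATS, 2023.
\bibitem{diakonikolas25} J.~Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, preprint, 2025.
\bibitem{anagnostides26} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, J.~Yan, On the computational complexity of performative prediction, arXiv:2601.20180, 2026.
\bibitem{fp26a} G.~Farina, J.~C. Perdomo, The stability of online algorithms in performative prediction, arXiv:2602.24207, 2026.
\bibitem{perdomo25} J.~C. Perdomo, Revisiting the predictability of performative, social events, ICML, 2025.
\bibitem{zhong25} G.~Zhong, Y.~Liu, J.~Liu, Nonlinear performative prediction, arXiv:2509.01139, 2025.
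\bibitem{hardt16} M.~Hardt, N.~Megiddo, C.~Papadimitriou, M.~Wootters, Strategic classification, ITCS, 2016.
\bibitem{jagadeesan21} M.~Jagadeesan, C.~Mendler-D\"unner, M.~Hardt, Alternative microfoundations for strategic classification, ICML, 2021.
\bibitem{lin24} L.~Lin, T.~Zrnic, Plug-in performative optimization, ICML, 2024.
\bibitem{kim23} M.~P. Kim, J.~C. Perdomo, Making decisions under outcome performativity, ITCS, 2023.
\bibitem{hardt10} M.~Hardt, G.~N. Rothblum, A multiplicative weights mechanism for privacy-preserving data analysis, FOCS, 2010.
\bibitem{kakade08} S.~M. Kakade, D.~P. Foster, Deterministic calibration and Nash equilibrium, J. Comput. Syst. Sci. 74 (2008).
\bibitem{balcan15} M.-F. Balcan, A.~Blum, S.~Vempala, Efficient representations for lifelong learning and autoencoding, COLT, 2015.
\bibitem{haghtalab20} N.~Haghtalab, T.~Roughgarden, A.~Shetty, Smoothed analysis of online and differentially private learning, NeurIPS, 2020.
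\bibitem{hirsch89} M.~D. Hirsch, C.~H. Papadimitriou, S.~A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).
\bibitem{roughgarden16} T.~Roughgarden, O.~Weinstein, On the communication complexity of approximate fixed points, FOCS, 2016.
\bibitem{babichenko17} Y.~Babichenko, A.~Rubinstein, Communication complexity of approximate Nash equilibria, STOC, 2017.
\bibitem{sridharan08} K.~Sridharan, S.~Shalev-Shwartz, N.~Srebro, Fast rates for regularized objectives, NeurIPS, 2008.
\bibitem{cfkmp21} A.~Chattopadhyay, Y.~Filmus, S.~Koroth, O.~Meir, T.~Pitassi, Query-to-communication lifting using low-discrepancy gadgets, SIAM J. Comput. 50 (2021); arXiv:1904.13056.
\bibitem{daskalakis13} C.~Daskalakis, On the complexity of approximating a Nash equilibrium, ACM Trans. Algorithms 9 (2013).
\bibitem{rubinstein15} A.~Rubinstein, Inapproximability of Nash equilibrium, STOC, 2015.
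\bibitem{dgp09} C.~Daskalakis, P.~W. Goldberg, C.~H. Papadimitriou, The complexity of computing a Nash equilibrium, SIAM J. Comput. 39 (2009).
\bibitem{cdt09} X.~Chen, X.~Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, J. ACM 56 (2009).
\end{thebibliography}

\end{document}
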